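# A short recurrence method for p-norm minimization with a nearly linear number of steps in exact arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a randomized method for the minimum $p$-norm solution of $Ax=b$, where $1<p<2$ and $A$ is an $m\times N$ matrix of full row rank. For fixed $p$ and fixed probability of success, it reaches relative error $\varepsilon$ with $O((m+\log\Lambda)\Lambda)$ products with $A$ and $A^T$, where $\Lambda=\log(N/\varepsilon)$. It stores a fixed number of vectors and $O(m+\log\Lambda)$ scalars. Like the $m$-step termination of the conjugate gradient method, the bound holds in exact arithmetic and does not depend on the conditioning of $A$. Thus short recurrences and $m$-step convergence remain compatible outside Hilbert spaces, up to logarithmic factors. For data with noise of known Euclidean size and a known bound on the solution, we combine the method with the discrepancy principle. The number $m$ is then replaced, up to logarithmic factors, by the effective rank of $A$ at the noise level.

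**Keywords** Iterative regularization · Banach spaces · Conjugate gradient method · Short recurrences

**Mathematics Subject Classification** 65F10 · 65J20 · 90C25

## 1 Introduction

We consider the computation of
$$\bar x=\arg\min\{\|x\|_p:\ Ax=b\},\qquad 1<p<2, \tag{1}$$
where $A:\mathbb R^N\to\mathbb R^m$ is available only through products with $A$ and $A^T$. After a diagonal scaling, this is the form of an equation in $L^p$ discretized by quadrature. We write $q=p/(p-1)$.

For $p=2$, the conjugate gradient (CG) method [13] stores a few vectors and, in exact arithmetic, finds $\bar x$ in at most $m$ steps, however ill-conditioned $A$ is. Its extensions to Banach spaces have kept only one of these two properties.

Estatico, Gratton, Lenti and Titley-Peloquin [8] added a CG-like short recurrence to the Landweber method of [18], and observed that finite termination is lost. The conjugate direction method of Herzog and Wollner [12], for self-adjoint positive operators, terminates but stores all previous directions. The method of [11] orthogonalizes against a chosen number of stored directions. The comparison made in [8] raises the question whether this conflict between storage and number of steps is inherent.

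With storage for $m$ vectors one can simply read $A$ with $m$ products. With bounded storage, the best bound known to us that is independent of conditioning comes from reweighted least squares. Improving on [1], Jambulapati, Liu and Sidford [14] reduce (1) to about $m^{(q-2)/(3q-2)}$ systems with matrices $AWA^T$, where $W$ is diagonal. Solving them by CG takes
$$m^{1+\frac{q-2}{3q-2}} \tag{2}$$
products, up to logarithms. The exponent is $5/4$ for $p=1.2$ and tends to $4/3$ as $p\to1$.

We show that a randomized method attains the exponent $1$ with a fixed number of vectors, for every fixed $p\in(1,2)$, in exact arithmetic. No smaller exponent is possible, even for square systems and with unlimited storage [4]. The method rests on two facts.

1. For a suitable weight $W$, a search along $O(m)$ random directions reduces the Bregman distance to $\bar x$ by a fixed factor. Each direction solves a system with matrix $AWA^T$, but all right-hand sides can be drawn before the search starts.
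2. Any $T$ positive definite systems of order $m$, with a common matrix and right-hand sides known in advance, can be solved one after another to any prescribed accuracy by a two-term recurrence. This takes $O(m+T)$ products in total.

The second fact, and its use to remove the storage from the first, are the main new ideas. The solutions delivered by the recurrence depend slightly on future right-hand sides. We therefore need an analysis of random search that tolerates such errors.

Several ingredients are known. The local model of the objective follows [1,2]. The weights are those of Lewis [15], computed by the averaging argument of [5,14]. Searches along random directions are studied in [10,16]. We use the minimal polynomial as in [20], and our recurrence resembles Dixon's lifting [7] with the roles of multiplication and solution exchanged. Short recurrences for several right-hand sides also appear in [17], where storage is traded against products. Our iterates are not optimal over Krylov spaces, so the Faber–Manteuffel theorem [9] does not apply.

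Section 2 collects the tools. Sections 3 and 4 treat exact and noisy data, respectively. Section 5 discusses the role of exact arithmetic, and Section 6 concludes.

## 2 Preliminaries

Arithmetic operations, comparisons, elementary functions and the sampling of uniform or Gaussian numbers are exact and have unit cost. Powers of vectors are taken componentwise. For positive definite $K$ we put $\|v\|_K^2=v^TKv$. Throughout, $N\ge2$ and $\varepsilon,\beta\in(0,\frac12)$. Constants in $O(\cdot)$ are absolute unless indicated otherwise.

### 2.1 Duality mapping and Bregman distance

The duality mapping $j_p(x)=|x|^{p-1}\operatorname{sign}(x)$ is the gradient of $\frac1p\|x\|_p^p$, and its inverse is $j_q$ (see [19]). The Bregman distance is
$$\Delta_p(z,x)=\tfrac1p\|z\|_p^p+\tfrac1q\|x\|_p^p-\langle j_p(x),z\rangle .$$

**Lemma 1** *Let $1<p<2$ and $0<\theta\le1$. If $\|z\|_p\le R$ and $\Delta_p(z,x)\le\theta R^p$, then $\|x-z\|_p\le2q\sqrt\theta\,R$.*

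*Proof* Since $\Delta_p(z,x)\ge\|x\|_p^{p-1}(\|x\|_p/q-R)$, we have $\|x\|_p\le2qR$. Hölder's inequality gives $\sum_i|w_i|^{p-2}h_i^2\ge\|w\|_p^{p-2}\|h\|_p^2$. Taylor's formula on the segment from $x$ to $z$ then yields
$$\Delta_p(z,x)\ge\tfrac{p-1}2(2qR)^{p-2}\|x-z\|_p^2\ge\frac{R^{p-2}}{4q^2}\|x-z\|_p^2.\qquad\square$$

### 2.2 Geometry of the dual space

The following inequalities are a variant of those in [1,2].

**Lemma 2** *Let $q>2$ and $\rho(u,t)=\frac1q|u+t|^q-\frac1q|u|^q-j_q(u)t$ for $u,t\in\mathbb R$. Then*
$$\max\Big\{\tfrac12|u|^{q-2}t^2,\ \tfrac4q|t/2|^q\Big\}\le\rho(u,t)\le\tfrac{3q}2|u|^{q-2}t^2+\tfrac1{2q}|qt|^q .$$

*Proof* The first lower bound follows by homogeneity from Bernoulli's inequality $(1+2t+t^2)^{q/2}\ge1+qt+\frac q2t^2$. The second follows by integrating $|j_q(u+s)-j_q(u)|\ge2^{2-q}|s|^{q-1}$.

Taylor's formula gives $\rho(u,t)\le\frac q2t^2(|u|+|t|)^{q-2}$. The last factor is at most $e|u|^{q-2}$ if $(q-1)|t|\le|u|$, and at most $|qt|^{q-2}$ otherwise. $\square$

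We shall use norms of the form $\|v\|_\circ^2=Q(v)+\lambda\|Bv\|_q^2$, where $Q$ is a nonnegative quadratic form. Let $\|\cdot\|_*$ be the dual norm and $\Phi=\frac12\|\cdot\|_\circ^2$. Then $\langle\nabla\Phi(v),v\rangle=\|v\|_\circ^2$ and $\|\nabla\Phi(v)\|_*=\|v\|_\circ$. Since $\frac12\|\cdot\|_q^2$ is smooth with constant $q-1$ [3],
$$\Phi(v+h)\le\Phi(v)+\langle\nabla\Phi(v),h\rangle+\tfrac q2\|h\|_\circ^2,\qquad\|\nabla\Phi(v+h)-\nabla\Phi(v)\|_*\le q\|h\|_\circ . \tag{3}$$

### 2.3 Random vectors

Each random vector will be needed twice, so it must have a short description. Let $q>2$ and $l=\lceil q/2\rceil$. Draw $\theta_0,\dots,\theta_l$ independently and uniformly from $[0,2\pi)$, and define $g\in\mathbb R^n$ by
$$g_i=\sqrt2\cos P(i),\qquad P(i)=\theta_0+\theta_1i+\dots+\theta_li^l . \tag{4}$$

**Lemma 3** *For every $w\in\mathbb R^n$,*
$$\mathbb E\langle w,g\rangle^2=\|w\|_2^2,\qquad\mathbb E\langle w,g\rangle^4\le3\|w\|_2^4,\qquad(\mathbb E|\langle w,g\rangle|^q)^{2/q}\le2q\|w\|_2^2 .$$

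*Proof* Write $\langle w,g\rangle=\sqrt2\operatorname{Re}Z$ with $Z=\sum_iw_ie^{\sqrt{-1}P(i)}$. For $k\le l$, the terms that survive in $\mathbb E|Z|^{2k}$ come from pairs of $k$-tuples of indices with equal power sums of degrees $1,\dots,l$. By Newton's identities, such tuples are permutations of each other. Hence $\mathbb E|Z|^{2k}\le k!\,\|w\|_2^{2k}$, with equality for $k=1$.

The law of $Z$ is rotation invariant, so $\mathbb E(\operatorname{Re}Z)^2=\frac12\mathbb E|Z|^2$ and $\mathbb E(\operatorname{Re}Z)^4=\frac38\mathbb E|Z|^4$. This proves the first two claims. The third follows from $q\le2l$ and $2(l!)^{1/l}\le2q$. $\square$

## 3 The method and its convergence: the noise-free case

To cover exact and noisy data together, we minimize
$$D(y)=\tfrac1q\|c+By\|_q^q+\tfrac12\|Cy\|_2^2-\langle f,y\rangle,\qquad y\in\mathbb R^d . \tag{5}$$
Here $q>2$, $B\in\mathbb R^{N\times d}$, $C\in\mathbb R^{N'\times d}$ and $\ker B\cap\ker C=\{0\}$. The block $C$ may be absent. We put $n=N+N'$, so that $d\le n$, and $\operatorname{gap}(y)=D(y)-\min D$. A *product* is an application of $B$, $C$ or one of their transposes. The rows of $B$ are denoted by $B_i^T$.

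### 3.1 The short recurrence

Let $K$ be a positive definite $d\times d$ matrix and $0<\zeta\le\frac12$. Let $z_1,\dots,z_T\in\mathbb R^d$ be a sequence that can be generated twice.

**Algorithm 1** ***Successive solution of systems with prescribed right-hand sides***

1. Run the three-term Lanczos recurrence for $K$ from a Gaussian vector until it terminates, updating the associated monic polynomials. Call the last polynomial $\chi$. Let $\mu_-=|\chi(0)/\chi'(0)|$, let $\mu_+$ be the sum of the roots of $\chi$, and set $\eta=\zeta\mu_-$.
2. Set $h=0$. For $t=1,\dots,T$, update $h\leftarrow Kh+\eta^{t-1}z_t$.
3. Set $\pi=1$ and repeat $T$ times $\pi(X)\leftarrow\big(\pi(X)-\pi(0)\chi(X)/\chi(0)\big)/X$. Compute $s_1=\pi(K)h$ by Horner's rule.
4. Generate $s_2,\dots,s_T$, each overwriting its predecessor, by
$$s_{t+1}=\eta^{-1}(Ks_t-z_t). \tag{6}$$

**Lemma 4** *Algorithm 1 applies $K$ at most $2(d+T)$ times and stores a fixed number of vectors of length at most $d+1$. With probability one, the spectrum of $K$ lies in $[\mu_-,\mu_+]$ and*
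$$\|s_t-K^{-1}z_t\|_K\le2\zeta\max_k\|K^{-1}z_k\|_K\qquad(1\le t\le T). \tag{7}$$

*Proof* Almost surely the starting vector has a component in every eigenspace. The Lanczos recurrence then produces the minimal polynomial of $K$ in at most $d$ steps. The numbers $\mu_+$ and $1/\mu_-$ are the sums of the distinct eigenvalues and of their reciprocals, which gives the spectral bounds.

Each repetition in step 3 divides $\pi$ by $X$ modulo $\chi$ and keeps its degree below $d$. Hence $\pi(K)=K^{-T}$. Since $h=\sum_k\eta^{k-1}K^{T-k}z_k$, the identity
$$s_t=\sum_{k=t}^T(\eta K^{-1})^{k-t}K^{-1}z_k$$
holds for $t=1$. By (6) it holds for all $t$. The operator $\eta K^{-1}$ has norm at most $\zeta$ with respect to $\|\cdot\|_K$, and summing the terms with $k>t$ gives (7). $\square$

Thus $T=O(d)$ systems together cost a constant multiple of one complete run of CG.

### 3.2 The weights

Given $\lambda_0>0$ and a weight vector $\nu\in\mathbb R^N$, put
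$$K(\nu)=B^T\operatorname{diag}(\nu^{1-2/q})B+\lambda_0^{-1}C^TC,\qquad k_i(\nu)=B_i^TK(\nu)^{-1}B_i .$$

**Lemma 5** *With $O(d\log N)$ products and a fixed number of vectors, one can almost surely compute $\nu>0$ such that*
$$\sum_i\nu_i\le1,\qquad k_i(\nu)\le4d\,\nu_i^{2/q}\quad(1\le i\le N). \tag{8}$$

*Proof* We first approximate all $k_i$ for a given weight. Run Algorithm 1 for $K(\nu)$ with $T=d$, the coordinate vectors $z_t=e_t$, and $\zeta=\frac16(\mu_-/(d\mu_+))^{1/2}$. Accumulate the vector with entries $\tilde k_i=\sum_t(Bs_t)_i(Be_t)_i$. We have $\|K(\nu)^{-1}e_t\|_{K(\nu)}\le\mu_-^{-1/2}$ and $\|B_i\|_2^2\le\mu_+k_i$, so (7) gives
$$|\tilde k_i-k_i|\le2\zeta\mu_-^{-1/2}\sqrt{k_i}\,\|B_i\|_1\le k_i/3 .$$
Hence $\kappa_i=\frac34\tilde k_i$ lies in $[k_i/2,k_i]$.

We now follow [5,14]. Let $L=\lceil\log_2N\rceil$ and
$$\nu_i^{(0)}=\frac1N,\qquad\nu_i^{(r+1)}=\frac1d\big(\nu_i^{(r)}\big)^{1-2/q}\kappa_i(\nu^{(r)}),\qquad\nu=\frac1L\sum_{r=0}^{L-1}\nu^{(r)} .$$
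Taking a trace shows that $\sum_i\nu_i^{1-2/q}k_i(\nu)\le d$ for every weight, so each $\nu^{(r)}$ has sum at most one. Zero rows of $B$ satisfy (8) trivially and can be ignored. All other weights stay positive.

The function $1/k_i(\nu)=\min\{v^TK(\nu)v:\langle B_i,v\rangle=1\}$ is concave. Therefore $\varphi_i(\nu)=\log(\nu_i^{-2/q}k_i(\nu))$ is convex. Since $\varphi_i(\nu^{(r)})\le\log(2d\,\nu_i^{(r+1)}/\nu_i^{(r)})$, Jensen's inequality gives
$$\varphi_i(\nu)\le\log(2d)+\tfrac1L\log(N\nu_i^{(L)})\le\log(4d).\qquad\square$$

### 3.3 The method

**Algorithm 2** ***Short recurrence method for the functional (5)***

The input consists of a positive number $G_0\ge\operatorname{gap}(0)$, an integer $J\ge1$ and a failure probability $\beta$. Set
$$V=9qd,\qquad a=\frac1{2500\,qV},\qquad I=\lceil128q\rceil,\qquad T=\Big\lceil\frac{512}a+16\log\frac{IJ}\beta\Big\rceil .$$
Compute $\nu$ by Lemma 5 with $\lambda_0=G_0^{1-2/q}$, and set $y=0$.

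**For** $G=G_0/2,\ G_0/4,\dots,\ G_0/2^J$, perform the following *cycle* $I$ times.

1. Put $u=c+By$, $\lambda=G^{1-2/q}$, $W=\operatorname{diag}(|u|^{q-2}+\lambda\nu^{1-2/q})$ and, without forming these matrices,
$$H=\begin{pmatrix}W^{1/2}B\\ C\end{pmatrix},\qquad K=H^TH .$$
Define
$$\|v\|_\circ^2=\sum_i|u_i|^{q-2}(Bv)_i^2+\|Cv\|_2^2+\lambda\|Bv\|_q^2,\qquad M(v)=\tfrac12\|v\|_\circ^2+G^{-1/2}\langle\nabla D(y),v\rangle .$$
2. Draw and store the coefficients of $T$ independent vectors $g_1,\dots,g_T$ of the form (4). Start Algorithm 1 with $z_t=H^Tg_t$ and $\zeta=1/(7nT)$.
3. Set $v=0$. For $t=1,\dots,T$:
   - If $M(v+\sigma as_t)\le M(v)-a/200$ for some $\sigma\in\{-1,1\}$, update $v\leftarrow v+\sigma as_t$.
   - If now $M(v)\le-1/24$, call the cycle *successful* and end it with the update
$$y\leftarrow y+\frac{\sqrt G}{16q}\,\frac v{\|v\|_\circ}.$$

**Return** $y$.

An unsuccessful cycle leaves $y$ unchanged. All step sizes are explicit, so the one-dimensional minimization required in [8] does not occur.

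**Theorem 1** *Let $q>2$ and $\ker B\cap\ker C=\{0\}$. In exact arithmetic, with probability at least $1-\beta$, Algorithm 2 returns $y$ with $\operatorname{gap}(y)\le2^{-J}G_0$. It uses*
$$O\big(d\log N+q^3(d+\log(J/\beta))\,J\big)$$
*products, and $O(qn)$ further operations per product. It stores a fixed number of vectors of length $O(n)$ and $O(q^3(d+\log(J/\beta)))$ scalars.*

*Proof* We fix a cycle and condition on everything that precedes it. The proof has four steps:

1. if $\operatorname{gap}(y)\ge G$, the gradient of $M$ stays large until the cycle succeeds;
2. an exact random direction is useful with probability at least $1/8$;
3. if $\operatorname{gap}(y)\ge G$, the cycle succeeds with high probability;
4. every successful cycle lowers $D$ by at least $G/(128q)$.

**First step.** Suppose that $\operatorname{gap}(y)\ge G$, and let $y+h$ minimize $D$. Then
$$\ell:=-\langle\nabla D(y),h\rangle=\operatorname{gap}(y)+\sum_i\rho(u_i,(Bh)_i)+\tfrac12\|Ch\|_2^2\ge G .$$
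The lower bounds of Lemma 2 give
$$\sum_i|u_i|^{q-2}(Bh)_i^2+\|Ch\|_2^2\le2\ell,\qquad\|Bh\|_q^2\le4(q/4)^{2/q}\ell^{2/q}\le5\ell^{2/q}.$$
Since $\lambda\le\ell^{1-2/q}$, we obtain $\|h\|_\circ^2\le7\ell$. Hence
$$\|\nabla D(y)\|_*\ge\sqrt{\ell/7}\ge\tfrac38\sqrt G .$$

If $\|\nabla M(v)\|_*\le\frac1{24}$, it follows that $\|v\|_\circ=\|\nabla\Phi(v)\|_*\ge\frac38-\frac1{24}=\frac13$. In that case
$$M(v)=-\tfrac12\|v\|_\circ^2+\langle\nabla M(v),v\rangle\le-\|v\|_\circ\big(\tfrac12\|v\|_\circ-\tfrac1{24}\big)\le-\tfrac1{24}.$$
We have proved that
$$M(v)>-\tfrac1{24}\quad\Longrightarrow\quad\|\nabla M(v)\|_*>\tfrac1{24}. \tag{9}$$

**Second step.** Since $\lambda\le\lambda_0$, we have $K\succeq\lambda K(\nu)$. By (8),
$$\lambda\Big(\sum_i(B_i^TK^{-1}B_i)^{q/2}\Big)^{2/q}\le4d . \tag{10}$$
Hölder's inequality, together with $(Bv)_i^2\le(B_i^TK^{-1}B_i)\|v\|_K^2$ and (10), gives
$$\|v\|_K^2\le\|v\|_\circ^2\le\|v\|_K^2+\lambda\|Bv\|_q^2\le5d\,\|v\|_K^2 . \tag{11}$$

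Let $\xi_t=K^{-1}H^Tg_t$ be the exact directions. They are independent. The vector $H\xi_t$ is the orthogonal projection of $g_t$ onto a subspace of dimension $d$. Thus $\|\xi_t\|_K\le\sqrt{2n}$ and $\mathbb E\|\xi_t\|_K^2=d$. From (7) and (11),
$$\|s_t-\xi_t\|_\circ\le2\zeta\sqrt{10dn}\le1/T . \tag{12}$$

For $\phi\in\mathbb R^d$ we have $\langle\phi,\xi_t\rangle=\langle HK^{-1}\phi,g_t\rangle$ and $\|HK^{-1}\phi\|_2^2=\phi^TK^{-1}\phi$. Taking $\phi=B_i$ in Lemma 3 and using Jensen's inequality and (10), we find
$$\mathbb E\|\xi_t\|_\circ^2\le d+\lambda\Big(\sum_i\mathbb E|(B\xi_t)_i|^q\Big)^{2/q}\le d+8qd\le V .$$

Call $\xi_t$ *good at $v$* if
$$|\langle\nabla M(v),\xi_t\rangle|\ge\tfrac12\|\nabla M(v)\|_*\qquad\text{and}\qquad\|\xi_t\|_\circ\le4\sqrt V .$$
Fix $v$. By (11), $\phi^TK^{-1}\phi\ge\|\phi\|_*^2$. Lemma 3 and the Paley–Zygmund inequality therefore show that the first condition has probability at least $\frac13(\frac34)^2=\frac3{16}$. By Markov's inequality, the second fails with probability at most $\frac1{16}$. So $\xi_t$ is good at $v$ with probability at least $\frac18$.

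**Third step.** The actual search points depend on future random vectors through the $s_t$, so the last estimate cannot be applied to them directly. We use a union bound over the decisions of the algorithm instead.

Suppose that $\operatorname{gap}(y)\ge G$ and that the cycle is unsuccessful. Let $\sigma_t\in\{-1,0,1\}$ record the decision at trial $t$, with $0$ for no move. Put
$$v_t=a\sum_{k<t}\sigma_ks_k,\qquad\hat v_t=a\sum_{k<t}\sigma_k\xi_k .$$
By (12), $\|v_t-\hat v_t\|_\circ\le a$. By (3), $\|\nabla M(v_t)-\nabla M(\hat v_t)\|_*\le qa$. By (9), $\gamma:=\|\nabla M(v_t)\|_*>\frac1{24}$.

If $\xi_t$ is good at $\hat v_t$, then $\|s_t\|_\circ\le5\sqrt V$ and
$$|\langle\nabla M(v_t),s_t\rangle|\ge\tfrac12(\gamma-qa)-4\sqrt V\,qa-\frac\gamma T\ge\tfrac38\gamma-\tfrac1{500}>\tfrac1{100}.$$
By (3), one of the two signs then lowers $M$ by at least
$$\frac a{100}-\frac{25}2\,qVa^2=\frac a{200},$$
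so $\sigma_t\ne0$. Consequently, $\xi_t$ is not good at $\hat v_t$ whenever $\sigma_t=0$. Moreover, $M$ stays above $-\frac1{24}$, so fewer than $9/a$ of the $\sigma_t$ are nonzero.

Now fix any deterministic sequence $\sigma\in\{-1,0,1\}^T$ with $k$ nonzero entries. For this sequence, $\hat v_t$ depends only on $g_1,\dots,g_{t-1}$. By successive conditioning, the probability that $\xi_t$ is not good at $\hat v_t$ for every $t$ with $\sigma_t=0$ is at most $(7/8)^{T-k}$. The cycle is therefore unsuccessful with probability at most
$$\sum_{k\le9/a}\binom Tk2^k\Big(\frac78\Big)^{T-k}\le32^{9/a}\Big(\frac1{16}+\frac78\Big)^T\le\exp\Big(\frac{32}a-\frac T{16}\Big)\le\frac\beta{IJ}.$$

**Fourth step.** In any successful cycle,
$$-G^{-1/2}\langle\nabla D(y),v\rangle\ge\tfrac12\|v\|_\circ^2+\tfrac1{24}\ge\tfrac14\|v\|_\circ .$$
Let $\tau=1/(16q)$ and $h=\tau\sqrt G\,v/\|v\|_\circ$. Then $\|h\|_\circ^2=\tau^2G$ and $\|Bh\|_q\le\tau G^{1/q}$. The upper bound of Lemma 2 gives
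$$D(y+h)-D(y)\le\Big(-\frac\tau4+\frac{3q}2\tau^2+\frac{(q\tau)^q}{2q}\Big)G\le\Big(-\frac\tau4+2q\tau^2\Big)G=-\frac G{128q}.$$
In particular, $D$ never increases.

With probability at least $1-\beta$, every cycle that starts with $\operatorname{gap}(y)\ge G$ is successful. On this event, the $I$ cycles at level $G$ reduce a gap of at most $2G$ to a gap of at most $G$. The accuracy claim follows by induction.

Each of the $IJ$ cycles uses $O(T)$ products, and $T=O(q^2d+\log(J/\beta))$. Generating one $g_t$ takes $O(qn)$ operations, and all other work is $O(n)$ per product. The stored coefficients occupy $O(qT)$ scalars. Together with Lemma 5, this gives the stated costs. $\square$

### 3.4 The minimum p-norm solution

We can now prove the main result.

**Theorem 2** *Let $1<p<2$, let $A\in\mathbb R^{m\times N}$ have full row rank, and put $\Lambda=\log(qN/\varepsilon)$. In exact arithmetic, with probability at least $1-\beta$, one can compute $x$ with*
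$$Ax=b,\qquad\|x-\bar x\|_p\le\varepsilon\|\bar x\|_p,$$
*using*
$$O\big(q^3(m+\log(\Lambda/\beta))\,\Lambda\big)$$
*products with $A$ and $A^T$, and $O(qN)$ further operations per product. The storage consists of a fixed number of vectors and $O(q^3(m+\log(\Lambda/\beta)))$ scalars.*

*Proof* Assume $b\ne0$. The Euclidean projection onto $\{x:Ax=b\}$ can be applied exactly by CG with $O(m)$ products. Let $x_0$ be the projection of $0$. Comparing the $p$-norm with the Euclidean norm gives
$$\|\bar x\|_p\le\|x_0\|_p\le\sqrt N\,\|\bar x\|_p . \tag{13}$$

In (5), take $B=A^T$, $c=0$, $f=b$ and no block $C$. Then
$$D(y)+\tfrac1p\|\bar x\|_p^p=\Delta_p(\bar x,j_q(A^Ty)).$$
The right-hand side vanishes for some $y$, because $j_p(\bar x)$ lies in the range of $A^T$. It therefore equals $\operatorname{gap}(y)$.

Run Algorithm 2 with $G_0=\|x_0\|_p^p/p\le N\|\bar x\|_p^p$ and $J=\lceil\log_2(4q^2N^2/\varepsilon^2)\rceil$. By Lemma 1, the vector $x'=j_q(A^Ty)$ satisfies $\|x'-\bar x\|_p\le\varepsilon\|\bar x\|_p/\sqrt N$. Its projection $x$ satisfies
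$$\|x-\bar x\|_p\le\sqrt N\,\|x-\bar x\|_2\le\sqrt N\,\|x'-\bar x\|_2\le\varepsilon\|\bar x\|_p.\qquad\square$$

For $p>2$ we obtain the same conclusion with the number of unknowns in place of the number of equations.

**Corollary 1** *Fix $2<p<\infty$, let $A$ have full row rank, and put $\Lambda=\log(N/\varepsilon)$. In exact arithmetic, with probability at least $1-\beta$, the accuracy of Theorem 2 is attained with $O_p((N+\log(\Lambda/\beta))\Lambda)$ products and $O_p(N+\log(\Lambda/\beta))$ stored numbers.*

*Proof* The bounds (13) still hold. Apply Theorem 1 with exponent $p$, $B$ the identity, $c=x_0$, $f=0$, $C=\gamma A$ and $G_0=\|x_0\|_p^p/p$. For every $\gamma>0$ we have $0\le\min D\le\|\bar x\|_p^p/p$. Given $\theta\in(0,1)$, a choice $J=O(p\log N+\log(1/\theta))$ thus yields
$$\|x_0+y\|_p\le(1+\theta)\|\bar x\|_p,\qquad\|Ay\|_2\le\sqrt{2G_0}/\gamma .$$

Let $\mu_-$ be the lower spectral bound of Lemma 4 for $AA^T$. Projecting $x_0+y$ moves it by at most $\sqrt{2G_0/\mu_-}/\gamma$ in the $p$-norm. The cost does not depend on $\gamma$, so we choose $\gamma$ to make this at most $\theta\|x_0\|_p/\sqrt N$. The projection $x$ then has $\|x\|_p\le(1+2\theta)\|\bar x\|_p$.

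Since $\langle j_p(\bar x),x-\bar x\rangle=0$, Lemma 2 gives
$$4\|(x-\bar x)/2\|_p^p\le\big((1+2\theta)^p-1\big)\|\bar x\|_p^p .$$
It suffices to take $\theta=c_p\varepsilon^p$ with $c_p>0$ small enough. $\square$

## 4 Regularization properties: the noisy case

Now let $A$ have arbitrary rank, let $1<p<2$, and let $b$ lie in the range of $A$. We are given $b_\delta$ and positive numbers $\delta,R$ with
$$\|b-b_\delta\|_2\le\delta,\qquad\|\bar x\|_p\le R .$$
We measure the error by the modulus of continuity
$$\omega(t)=\sup\{\|x-\bar x\|_p:\ \|x\|_p\le\|\bar x\|_p,\ \|A(x-\bar x)\|_2\le t\}.$$
For example, under the source condition $j_p(\bar x)=A^Tw$, every $x$ in this set has $\Delta_p(x,\bar x)\le\|w\|_2t$. Lemma 1 then gives $\omega(t)\le2q(\|\bar x\|_p^{2-p}\|w\|_2t)^{1/2}$.

For an ill-posed problem, the relevant dimension is the effective rank
$$d_\delta=\sum_k\frac{\sigma_k(A)^2}{\sigma_k(A)^2+(\delta/R)^2},$$
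where $\sigma_k(A)$ are the singular values. To exploit it, we compress the data by a matrix $S\in\mathbb R^{d\times m}$ such that
$$\|Av\|_2\le2\|SAv\|_2+\frac\delta R\|v\|_2\quad\text{for all }v,\qquad\|S(b-b_\delta)\|_2\le2\delta . \tag{14}$$

The identity is always admissible. For a smaller choice we use the following consequence of [6]. Let $U$ be a fixed matrix with $m$ rows and let $1\le k\le m$. A subsampled randomized Hadamard transform $S$ with $O(k\log^{O(1)}(2m/\beta))$ rows satisfies
$$\|(SU)^TSU-U^TU\|_2\le\tfrac14\big(\|U\|_2^2+\|U\|_F^2/k\big)$$
with probability at least $1-\beta$. It is stored in $O(m)$ numbers and applied in $O(m\log(2m))$ operations.

Take $k\ge d_\delta$ and apply this result to $U=A(A^TA+(\delta/R)^2\mathrm{Id})^{-1/2}$ and to $U=b-b_\delta$. The first matrix has $\|U\|_2\le1$ and $\|U\|_F^2=d_\delta$. We obtain (14) with probability at least $1-2\beta$. Thus $d$ can be any known upper bound on $1+d_\delta$, up to logarithmic factors.

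**Algorithm 3** ***Regularization with the discrepancy principle***

Put $\tilde A=SA$ and $\tilde b=Sb_\delta$. If $\|\tilde b\|_2\le16\delta$, return $x=0$. Otherwise compute $F=\|\tilde A\|_F$ with $d$ products, and set
$$\alpha_0=4F^p\|\tilde b\|_2^{2-p},\qquad J=\Big\lceil2\log_2\frac{q\|\tilde b\|_2}{\varepsilon\delta}\Big\rceil .$$

**For** $k=0,1,2,\dots$ and $\alpha=2^{-k}\alpha_0$:

1. Run Algorithm 2 with $B=\tilde A^T$, $C=\sqrt\alpha\,\mathrm{Id}$, $c=0$, $f=\tilde b$, $G_0=\|\tilde b\|_2^2/(2\alpha)$ and failure probability $\beta/((k+1)(k+2))$.
2. If its output satisfies $\alpha\|y\|_2\le7\delta$, **return** $x=j_q(\tilde A^Ty)$.

**Theorem 3** *Let $1<p<2$, assume (14), and put $\Lambda=\log\big(qN(2+\|SA\|_FR/\delta)/\varepsilon\big)$. In exact arithmetic, with probability at least $1-\beta$, Algorithm 3 stops after*
$$O\big(q^3(d+\log(\Lambda/\beta))\,\Lambda^2\big)$$
*products with $SA$ and its transpose, and*
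$$\|x-\bar x\|_p\le\omega(37\delta)+\varepsilon\|\bar x\|_p .$$
*On this event it stores, besides $S$, a fixed number of vectors and $O(q^3(d+\log(\Lambda/\beta)))$ scalars.*

*Proof* We have $\|\tilde A\bar x-\tilde b\|_2\le2\delta$. If $\|\tilde b\|_2\le16\delta$, then (14) gives $\|A\bar x\|_2\le37\delta$, and $x=0$ satisfies the claim. From now on assume $\|\tilde b\|_2>16\delta$.

Let $y_\alpha$ minimize $D$, and put $x_\alpha=j_q(\tilde A^Ty_\alpha)$. The optimality condition reads $\alpha y_\alpha=\tilde b-\tilde Ax_\alpha$. It shows that $x_\alpha$ minimizes
$$\tfrac1p\|x\|_p^p+\tfrac1{2\alpha}\|\tilde Ax-\tilde b\|_2^2, \tag{15}$$
with residual $r(\alpha)=\alpha\|y_\alpha\|_2$. It also gives
$$\operatorname{gap}(y)=\Delta_p(x_\alpha,j_q(\tilde A^Ty))+\tfrac\alpha2\|y-y_\alpha\|_2^2 .$$

Since $D\ge-G_0$, Theorem 1 applies. With probability at least $1-\beta$, every call returns a gap of at most $\varepsilon^2\delta^2/(2\alpha q^2)$. We work on this event, where
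$$\big|\alpha\|y\|_2-r(\alpha)\big|\le\delta,\qquad\Delta_p(x_\alpha,j_q(\tilde A^Ty))\le\frac{\varepsilon^2}{q^2}\,\frac{\delta^2}{2\alpha}. \tag{16}$$
Comparing $x_\alpha$ with $\bar x$ in (15), we find
$$r(\alpha)\ge3\delta\quad\Longrightarrow\quad\tfrac1p\|x_\alpha\|_p^p+\frac{5\delta^2}{2\alpha}\le\tfrac1p\|\bar x\|_p^p . \tag{17}$$

We first bound the number of calls. If the algorithm does not stop at $\alpha$, then $r(\alpha)>6\delta$, so $\alpha\ge\delta^2/\|\bar x\|_p^p$ by (17). Also $\|\tilde b\|_2\le2F\|\bar x\|_p$, whence $\alpha_0\le8F^2\|\bar x\|_p^{2-p}$. There are therefore $O(\Lambda)$ calls, each with $J=O(\Lambda)$. Theorem 1 gives the stated costs.

Next, the algorithm does not stop at $\alpha_0$. Indeed, if $r(\alpha)\le\|\tilde b\|_2/2$, then $\|x_\alpha\|_p\ge\|\tilde b\|_2/(2F)$. Comparison with $x=0$ in (15) then gives
$$\alpha\le\frac{p\|\tilde b\|_2^2}{2\|x_\alpha\|_p^p}<\alpha_0 .$$
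Hence $r(\alpha_0)>8\delta$.

At the final value of $\alpha$ we thus have $r(\alpha)\le8\delta$ and $r(2\alpha)>6\delta$. The norm $\|y_\alpha\|_2$ is nonincreasing in the penalty parameter $\alpha$, so $r(\alpha)\ge r(2\alpha)/2>3\delta$. By (17),
$$\|x_\alpha\|_p\le\|\bar x\|_p,\qquad\frac{\delta^2}{2\alpha}\le\frac{\|\bar x\|_p^p}5 .$$
Lemma 1 and (16) now give $\|x-x_\alpha\|_p\le\varepsilon\|\bar x\|_p$.

Finally, $\|\tilde A(x_\alpha-\bar x)\|_2\le10\delta$ and $\|x_\alpha-\bar x\|_2\le2R$. By (14), $\|A(x_\alpha-\bar x)\|_2\le22\delta$. Thus $\|x_\alpha-\bar x\|_p\le\omega(22\delta)$, which completes the proof. $\square$

## 5 Remarks on practical implementation

Apart from generating the random vectors, the method uses only products, linear combinations, inner products, and componentwise products and powers. It never extracts digits from a stored number. Nevertheless, exact arithmetic is essential to our storage bound. The recurrence (6) can amplify a rounding error by the factor $\|K\|_2/\eta$ at each step, so the number of digits it requires grows with $T$. We make no claim about bit complexity or behaviour in fixed precision.

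The search itself tolerates errors. The third step of the proof of Theorem 1 uses only (12), whatever the origin of the error. Algorithm 1 can therefore be replaced by any solver of that accuracy, such as a stored factorization of $K$, at the price of $O(d^2)$ storage. The numerical constants were chosen to keep the proofs short, and we report no experiments.

## 6 Conclusions

For fixed $1<p<2$, in exact arithmetic and with randomization, the minimum $p$-norm solution of $m$ independent equations can be approximated to high accuracy with a fixed number of vectors and a number of products nearly linear in $m$. This removes the polynomial loss in (2). Up to logarithmic factors, one need not choose between the short recurrences of [8] and the step count of methods with full storage. For noisy data, the effective rank takes the place of $m$. We do not know whether a deterministic method attains the same bounds, and for $p>2$ we have proved only the bound in terms of $N$.
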